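# Optimal Domain Encodings for Cost Configuration Over Interleaved Decision Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

Configuration models are often compiled by encoding each finite-domain variable with several bits. If these bits are adjacent in a *binary decision diagram* (BDD), a multi-valued diagram can be extracted and additive costs can be processed efficiently. In this paper we determine when this remains possible if the bits of different variables are *interleaved*, in a BDD or in a d-DNNF. We assume that each value has one codeword and that the compiled form enforces the domain constraints.

We first show that the answer depends on the side $s$ of the largest combinatorial square in the code. For $n$ variables, the worst-case overhead of extracting a multi-valued DNNF is $s^{\Theta(n)}$, up to polynomial factors. Cost-bounded valid domains are computable in polynomial time if $s=1$ and are NP-hard otherwise. We then find the shortest codes with $s=1$ for $d$ values. They have $\frac32\log_2 d\pm O(1)$ bits for BDDs that read the bits of each variable in a fixed order, and $\frac43\log_2 d\pm O(1)$ bits for structured d-DNNFs that arrange them by the best fixed tree. If the arrangement is unrestricted, the tractable codes are exactly the Sidon sets in the Boolean cube.

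## 1. Introduction

An interactive configurator shows its user which values can still be extended to a feasible solution. When solutions have a price and the user has a budget, this task is called calculating *weighted valid domains* (`wCVD`). Andersen, Hadzic, and Pisinger (2010) solve it for additive costs in time linear in a *multi-valued decision diagram* (MDD). To build the MDD, they encode each domain of size $d$ with $\lceil\log d\rceil$ bits, compile a BDD, and extract the MDD from it. All logarithms in this paper are binary.

Their extraction needs a *clustered* ordering, in which the bits of each variable are adjacent. They point out that other orderings can give smaller BDDs. They also name d-DNNF as an attractive target, and leave open how finite domains should be encoded in it so that costs can be processed efficiently (their Sections 4.1 and 7.1).

One answer is the direct encoding, with one bit per value. It makes every cost linear in the bits, and linear functions can be optimized over a DNNF. However, a dimension count shows that making all costs affine takes at least $d-1$ bits. This leaves an exponential gap between the encoding used for compilation and the encodings for which that argument works.

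We close this gap. We prove that one parameter of the code governs extraction, through an algorithm and an unconditional lower bound that match up to a constant in the exponent. Consequently, each encoding falls into one of two classes. In the first, every Boolean circuit has a multi-valued counterpart at most $O(n)$ times larger, and `wCVD` is polynomial. In the second, Boolean circuits can be exponentially smaller than multi-valued ones, and `wCVD` is NP-hard. For the second class we also identify exactly which cost tables remain tractable.

We further determine how short an encoding of the first class can be. Table 1 lists the results. In the last row we do not obtain the exact constant, but we show that finding it is equivalent to a classical open problem on Sidon sets.

| Compiled form | Bits per variable |
|---|---|
| BDD, clustered ordering (Andersen et al., 2010) | $\lceil\log d\rceil$ |
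| Structured d-DNNF, best fixed tree within each variable | $\frac43\log d\pm O(1)$ |
| BDD, fixed order within each variable | $\frac32\log d\pm O(1)$ |
| Arbitrary BDD, d-DNNF or DNNF | between $1.73\log d$ (large $d$) and $2\lceil\log d\rceil$ |

Table 1: Shortest encodings that make `wCVD` polynomial for all additive costs, assuming P ≠ NP. In the last three rows, different variables may be interleaved arbitrarily.

Section 2 introduces the notation. Section 3 presents the extraction, and Section 4 the lower bounds. Section 5 determines the code lengths. We discuss related work in Section 6 and conclude in Section 7.

## 2. Preliminaries

We recall the query and the compiled forms, and then define our parameter.

### 2.1 Cost Configuration

Variables $x_1,\dots,x_n$ share a domain of size $d$, and $Sol$ is the set of feasible total assignments. An *additive* cost has the form $c(x)=\sum_i c_i(x_i)$, where each $c_i$ is a table of $d$ rational numbers.

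**Definition 1 (`wCVD`)** *Given a partial assignment $\rho$ and a bound $K$, compute for each $i$ the set of values taken by $x_i$ in the solutions that extend $\rho$ and cost at most $K$.*

An *encoding* of length $k$ maps the domain injectively onto a *code* $C\subseteq\{0,1\}^k$. We identify values with codewords. Variable $x_i$ is replaced by a *block* of bits $x^i_1,\dots,x^i_k$. For $A\subseteq[k]=\{1,\dots,k\}$, we write $\bar A$ for its complement and $w_A$ for the restriction of a word $w$ to $A$. Juxtaposition denotes the union of assignments to disjoint positions.

### 2.2 Diagrams and Circuits

Our MDDs are ordered. They have a single terminal, every node lies on a root-terminal path, and every such path tests every variable. A BDD is an MDD over bits. We use DNNFs in the following smooth form, into which any satisfiable DNNF can be brought in polynomial time (Darwiche, 2001; Darwiche & Marquis, 2002).

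**Definition 2 (Circuit)** *A circuit $N$ is a rooted acyclic graph of gates. Each leaf assigns a value to one variable. The scope of a gate is the set of variables below it. An $\wedge$-gate has two children with disjoint scopes, and an $\vee$-gate has one or more children with equal scopes. The size $|N|$ counts gates and wires.*

The set $Mod(g)$ of *models* of a gate consists of assignments to its scope. It is a singleton at a leaf, a product at an $\wedge$-gate and a union at an $\vee$-gate. The circuit represents $Sol=Mod(\text{root})$.

A circuit is *deterministic* (a d-DNNF) if all these unions are disjoint. It is *structured* if its $\wedge$-gates split their scopes according to one binary tree over the variables (Pipatsrisawat & Darwiche, 2008). A decision diagram is a deterministic circuit: a node is the disjunction of its edges, and an edge is the conjunction of its label and its end node.

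A circuit over $x_1,\dots,x_n$ is *multi-valued*. A circuit over the $nk$ bits is *encoded* if all its models lie in $C^n$. As in Andersen et al. (2010), this means that the domain constraints have been compiled in.

The *contexts* $Ctx(g)$ are assignments to the variables outside the scope of $g$. They are the smallest sets satisfying three rules:

- The root has the empty context.
- If $h$ is a child of an $\vee$-gate $g$, then $Ctx(h)\supseteq Ctx(g)$.
- If $h,h'$ are the children of an $\wedge$-gate $g$, then $Ctx(h)\supseteq Ctx(g)\times Mod(h')$.

All these sets are nonempty, and induction from the root gives

$$Mod(g)\times Ctx(g)\subseteq Sol. \tag{1}$$

A solution in this product *passes through* $g$. It then passes through both children if $g$ is an $\wedge$-gate, and through some child if $g$ is an $\vee$-gate.

Over a multi-valued circuit, `wCVD` takes a linear number of arithmetic operations by the usual labeling. Give infinite cost to the values excluded by $\rho$. Let $D[g]$ be the least cost of a model and $U[g]$ the least cost of a context. Both follow from the recurrences above, with minimum in place of union and sum in place of product. Value $a$ is valid for $x_i$ iff some leaf $g$ labeled $x_i=a$ has $U[g]+D[g]\le K$.

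### 2.3 Layouts and Squares

**Definition 3 (Layout)** *An encoded circuit respects a family $\mathcal L$ of subsets of $[k]$ if, for each non-leaf gate $g$ and each $i$, the set of positions of block $i$ in the scope of $g$ is empty or belongs to $\mathcal L$. A layout is one of the following families:*

- *the linear layout, consisting of the suffixes $\{j,\dots,k\}$;*
- *a tree layout, consisting of the leaf sets of the subtrees of a rooted binary tree $T$ with leaves $[k]$;*
- *the free layout, consisting of all subsets.*

A BDD that reads each block in the order $1,\dots,k$ respects the linear layout. A structured circuit whose tree induces $T$ on each block respects the layout of $T$. No layout restricts how different blocks are interleaved.

**Definition 4 (Square number)** *A $t$-square at $A$ is a product $S\times S'\subseteq C$, where $S\subseteq\{0,1\}^A$, $S'\subseteq\{0,1\}^{\bar A}$ and $|S|=|S'|=t$. The square number $s=s(C,\mathcal L)$ is the largest $t$ for which $C$ has a $t$-square at some $A\in\mathcal L$. The code is square-free if $s=1$.*

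**Example 1** *Four colors in log encoding form the code $\{00,01,10,11\}$, which is a 2-square. More generally, the log encoding of $2^k$ values has $s=2^{\lfloor k/2\rfloor}$ in the linear layout. The direct encoding is square-free in every layout.* ◇

## 3. Extracting Multi-Valued Circuits

Fix an encoded circuit $N$ that respects $\mathcal L$, and let $s=s(C,\mathcal L)$. We will show that at each gate, every block has few possibilities either inside or outside the scope. The extraction remembers whichever part has few.

### 3.1 Open and Closed Blocks

Let $I_i(g)$ and $O_i(g)$ be the projections of $Mod(g)$ and $Ctx(g)$ onto block $i$. By (1),

$$I_i(g)\times O_i(g)\subseteq C. \tag{2}$$

Both sets therefore have at most $d$ elements. Projection commutes with unions and with products of nonempty sets, so the recurrences of Section 2.2 compute them in polynomial time. Call block $i$ *open* at $g$ if $|I_i(g)|>s$, and *closed* otherwise.

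**Lemma 1** *(a) If $i$ is open at $g$, then $|O_i(g)|\le s$. (b) If $i$ is open at a child of $g$, it is open at $g$. (c) No block is open at both children of an $\wedge$-gate.*

**Proof 1** A gate with an open block is not a leaf, so (a) follows from (2) and the definition of $s$. Part (b) holds because $I_i(g)$ is a union or a product of the nonempty sets of the children. If $i$ were open at both children $h,h'$ of an $\wedge$-gate, then $|O_i(h)|\ge|I_i(h')|>s$, contrary to (a). ∎

### 3.2 The Extraction

**Theorem 2** *There is a multi-valued circuit of size $O(n\,s^{3n}|N|)$ with the same solutions as $N$. It is deterministic if $N$ is, and it can be constructed in time polynomial in this bound, $k$ and $d$.*

**Proof 2** A *state* of $g$ is a tuple $\sigma=(\sigma_1,\dots,\sigma_n)$ with $\sigma_i\in O_i(g)$ for open $i$ and $\sigma_i\in I_i(g)$ for closed $i$. By Lemma 1 there are at most $s^n$ states.

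Write $\alpha_i$ for the part of a model $\alpha\in Mod(g)$ in block $i$. We say that $\alpha$ *fits* $\sigma$ if $\alpha_i=\sigma_i$ for all closed $i$. Its *output* then assigns the codeword $\alpha_i\sigma_i$ to $x_i$ for each open $i$. We construct a gate $[g,\sigma]$ whose models are the outputs of the models that fit $\sigma$. For now we allow constants and conjunctions of any arity.

A leaf has one state and no open block, so its gate is the constant true.

For an inner gate $g$, an *alternative* $(h_1,\dots,h_p)$ is a single child if $g$ is an $\vee$-gate, and the pair of children if $g$ is an $\wedge$-gate. Consider states $\tau^1,\dots,\tau^p$ of these children. By Lemma 1, each block $i$ falls under exactly one of the following cases.

1. It is closed at $g$, and hence at all $h_l$. We require $\sigma_i=\tau^1_i\cdots\tau^p_i$.
2. It is open at $g$ and closed at all $h_l$. We *emit* the leaf $x_i=\sigma_i\tau^1_i\cdots\tau^p_i$. This word is a codeword by (2).
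3. It is open at $g$ and at exactly one $h_l$. We require $\tau^l_i=\sigma_i$ if $p=1$, and $\tau^l_i=\sigma_i\tau^{3-l}_i$ if $p=2$.

Define $[g,\sigma]$ as the disjunction, over all alternatives and all states meeting the requirements, of

$$(\text{emitted leaves})\wedge[h_1,\tau^1]\wedge\dots\wedge[h_p,\tau^p]. \tag{3}$$

To check this definition, take models $\alpha^l\in Mod(h_l)$ with union $\alpha$. Suppose that $\alpha$ fits $\sigma$. Then exactly one tuple of states meets the requirements and is fitted by the $\alpha^l$. Indeed, its closed components must be the $\alpha^l_i$. Its open components are dictated by case 3, and they lie in $O_i(h_l)$ by the rules for contexts. Conversely, if the $\alpha^l$ fit states that meet the requirements, then $\alpha$ fits $\sigma$ by case 1. In both directions, cases 2 and 3 show that the output of $\alpha$ consists of the emitted leaves and the outputs of the $\alpha^l$. By induction, $[g,\sigma]$ has the intended models.

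Each open variable of $g$ belongs to exactly one conjunct of (3), so the conditions on scopes hold. The model $\alpha$ can be recovered from $\sigma$ and its output. If $N$ is deterministic, $\alpha$ determines the alternative and the states, so the disjunction is deterministic too.

The new root is the disjunction, over the states $\sigma$ of the old root, of $[\text{root},\sigma]$ conjoined with $x_i=\sigma_i$ for all closed $i$. Different states disagree on a closed block, so these disjuncts are disjoint.

Each alternative contributes at most $s^{3n}$ conjunctions of size $O(n)$. Eliminating constants and making conjunctions binary gives the stated circuit. ∎

### 3.3 Processing Costs Under Square-Free Codes

**Corollary 3** *If $C$ is square-free, then after polynomial preprocessing that does not depend on the costs, each `wCVD` query takes $O(n|N|)$ arithmetic operations. If $N$ is a BDD, its edges and one new edge into the root can be labeled with assignments so that each path carries exactly the assignments of its solution, once each.*

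**Proof 3** The first claim is Theorem 2 with $s=1$, followed by the labeling of Section 2.2.

For the second claim, a block that is closed at the root has the same value in all solutions, and we put this value on the new edge. Every other block changes from open to closed exactly once along each path, where all blocks count as closed at the terminal. Suppose block $i$ changes on an edge $e:g\to g'$. Then $|O_i(g)|=|I_i(g')|=1$, so all paths through $e$ give $x_i$ the same value. We put this value on $e$. ∎

In the BDD case, the cost of an edge is the sum of the costs of its labels. The two-cost pseudo-polynomial and approximation schemes of Andersen et al. (2010) use only the costs of paths, so they apply to this graph as well.

## 4. Lower Bounds for Codes With Squares

We now show that the exponential factor in Theorem 2 is necessary for every code that contains a square, and that a single square makes cost processing hard.

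### 4.1 Two-Pass Circuits

Fix a $t$-square at $A\in\mathcal L$, with $t\ge2$, and number the words of each of its two factors from $0$ to $t-1$. Let $\langle u,v\rangle$ be the codeword formed by word $u$ on $\bar A$ and word $v$ on $A$.

**Lemma 4** *Let $M_1$ and $M_2$ be MDDs over $u_1,\dots,u_n$ and $v_1,\dots,v_n$, with domain $\{0,\dots,t-1\}$ and with unrelated orderings. In polynomial time we can construct an encoded circuit of size $O(k(|M_1|+|M_2|))$ that respects $\mathcal L$ and has the solutions*

$$\{(\langle u_1,v_1\rangle,\dots,\langle u_n,v_n\rangle)\mid u\in Sol(M_1),\ v\in Sol(M_2)\}.$$

*It is a BDD for the linear and free layouts, and a structured d-DNNF for a tree layout.*

**Proof 4** Identify the terminal of $M_1$ with the root of $M_2$. An edge of $M_1$ now stands for a word on $\bar A$, and an edge of $M_2$ for a word on $A$.

For the linear and free layouts, replace the edges leaving each node by the binary trie of their words, reading positions in increasing order. In the linear layout $\bar A$ is a prefix, so each block is read in the order $1,\dots,k$.

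For a tree layout, let $B_1,\dots,B_p$ be the leaf sets of the subtrees that hang off the path from the root of $T$ down to $A$, in that order. Replace an edge of $M_1$ into a node $g$ by $\theta_1\wedge(\theta_2\wedge\cdots(\theta_p\wedge g))$. Here $\theta_l$ is the conjunction that spells the word of the edge on $B_l$, bracketed as in $T$. Replace an edge of $M_2$ by $\theta\wedge g$, where $\theta$ spells its word on $A$ in the same way and $g$ is omitted at the terminal. Every scope meets each block in the leaves of a subtree or not at all. All edges of a layer have the same shape, and edges leaving one node carry different words. Hence the circuit is structured and deterministic. ∎

We call these *two-pass circuits*.

### 4.2 Impact on the Size

**Theorem 5** *There is an absolute constant $\gamma>0$ with the following property. For every code and layout with $s\ge2$, and infinitely many $n$, there is a two-pass circuit of size $O(nks^2)$ such that every multi-valued circuit with the same solutions has at least $s^{\gamma n}$ gates.*

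**Proof 5** We use the existence of cubic expanders (Hoory, Linial, & Wigderson, 2006). For some $\eta>0$ and infinitely many $m$, there is a 3-regular graph on $m$ vertices in which at least $\eta m$ edges leave every vertex set of size between $m/3$ and $2m/3$.

For each edge $e=pq$ introduce variables $x_{e,p},x_{e,q},x_{e,*}$, so that $n=9m/2$. Apply Lemma 4 to an $s$-square and the following diagrams.

- $M_1$ requires, for each vertex $p$, that its three variables $u_{e,p}$ are equal. It leaves the $u_{e,*}$ free.
- $M_2$ requires $v_{e,p}+v_{e,q}+v_{e,*}\equiv0\pmod s$ for each edge $e=pq$.

Grouping the variables by vertex in $M_1$ and by edge in $M_2$ gives size $O(ns^2)$ for both.

Let $Z$ be the set of solutions that use only the values $\langle a,a\rangle$, and abbreviate $\langle a,a\rangle$ to $a$. These solutions correspond to the $s^m$ vectors $y\in\mathbb Z_s^m$, through $x_{e,p}=y_p$ and $x_{e,*}=-y_p-y_q$. Given a multi-valued circuit for all solutions, replace the leaves with other values by false and prune. This gives a circuit for $Z$ with no more gates.

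For each vertex $p$, choose one of the variables $x_{e,p}$ as its *representative*. Follow a solution in $Z$ down from the root, along gates it passes through, choosing at each $\wedge$-gate a child with the most representatives. Stop at the first gate $g$ whose scope has at most $2m/3$ representatives. This scope has more than $m/3$ of them. Thus $Z$ is covered by the products $Z_g=Mod(g)\times Ctx(g)$ of such gates.

For such a gate, at least $\eta m$ edges $e=pq$ have one representative inside the scope and the other outside. Name the endpoints so that $x_{e,*}$ is on the same side as the representative of $p$. That side determines $y_q=-x_{e,*}-y_p$. The other side also determines $y_q$, since it contains the representative of $q$. A function on a product that is determined by each factor alone is constant, so $y_q$ is constant on $Z_g$.

As the graph is cubic, at least $\eta m/3$ coordinates of $y$ are constant on $Z_g$. Hence $|Z_g|\le s^{m-\eta m/3}$, and at least $s^{\eta m/3}=s^{2\eta n/27}$ gates are needed. ∎

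For the log encoding of $d=2^k\ge4$ values, the theorem gives BDDs of size $O(nd\log d)$ for which every MDD, and even every multi-valued DNNF, has size $d^{\Omega(n)}$.

### 4.3 Complexity of the `wCVD` Query

An algorithm might avoid extraction altogether. The next theorem shows exactly for which costs this can help.

**Definition 5 (Balanced table)** *A table $f:C\to\mathbb Q$ is balanced if $f(ab)+f(a'b')=f(ab')+f(a'b)$ for every 2-square $\{a,a'\}\times\{b,b'\}$ at a set of $\mathcal L$.*

**Theorem 6** *Let $C$ be a code and $\mathcal L$ a layout.*

*(a) If all tables $c_i$ are balanced, `wCVD` is polynomial over encoded circuits that respect $\mathcal L$.*

*(b) If $f$ is not balanced, `wCVD` is NP-hard over two-pass circuits with $c_i=f$ for all $i$. Unless NP ⊆ P/poly, these circuits cannot be compiled into any polynomial-size structure that answers `wCVD` in polynomial time.*

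*(c) If $s\ge2$, part (b) holds for a table with values in $\{0,1\}$ and for $K=0$.*

**Proof 6** (a) To impose a partial assignment, replace the conflicting leaves by false and prune. The remaining gates keep their scopes. Since we can try each of the $nd$ variable-value pairs, it suffices to find a cheapest solution.

Let $\alpha,\alpha'\in Mod(g)$. By (2) and balance, applied in each block, $c(\alpha\beta)-c(\alpha'\beta)$ does not depend on $\beta\in Ctx(g)$. Hence a model that is cheapest in one context is cheapest in all. Fix one context for each gate, and compute a cheapest model $\alpha_g$ bottom-up. At an $\vee$-gate, compare the cheapest models of the children in the context fixed for $g$, which is also a context of each child. At an $\wedge$-gate with children $h,h'$, take $\alpha_h\alpha_{h'}$. This is correct because, for $\alpha\in Mod(h)$, $\alpha'\in Mod(h')$ and $\beta\in Ctx(g)$,

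$$c(\alpha\alpha'\beta)\ge c(\alpha_h\alpha'\beta)\ge c(\alpha_h\alpha_{h'}\beta).$$

(b) Number a violating square so that

$$\kappa:=f\langle0,0\rangle+f\langle1,1\rangle<f\langle0,1\rangle+f\langle1,0\rangle.$$

Let $\varphi$ be a CNF formula with no empty clause and with $\ell$ occurrences of variables. For each occurrence $o$ introduce two variables $x_o,x_{o'}$, and apply Lemma 4 to the following diagrams.

- $M_1$ requires $u_{o'}=1-u_o$, and requires $u_o$ to agree on all occurrences of the same variable.
- $M_2$ requires $v_{o'}=1-v_o$, and requires each clause to hold when the variable at occurrence $o$ is read as $v_o$.

Both have constant width when grouped by variable and by clause, respectively. The pair $x_o,x_{o'}$ costs $\kappa$ if $u_o=v_o$, and more otherwise. So a solution of cost at most $K=\ell\kappa$ exists iff $\varphi$ is satisfiable.

For the claim on compilation, let $\varphi_m$ contain the clause $\psi\vee z_\psi$ for each 3-clause $\psi$ over $m$ variables, where $z_\psi$ is a fresh variable. Given a 3-CNF over these $m$ variables, let $\rho$ assign $\langle0,0\rangle$ to the occurrence of $z_\psi$ for each of its clauses $\psi$. The valid domains are nonempty iff the 3-CNF is satisfiable. The compiled structure for $\varphi_m$ would thus be polynomial advice for 3-SAT.

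(c) Let $f$ be $1$ on $\langle0,1\rangle$ and $0$ elsewhere. Then $\kappa=0$. ∎

Since $K=0$ in part (c), allowing the budget to be exceeded by a multiplicative factor does not remove the hardness.

### 4.4 Ordering by Bit Position

Our two passes visit the variables in different orders. Andersen et al. (2010) mention a more regular ordering, due to Bartzis and Bultan (2003). It makes $k$ passes, and pass $j$ reads $x^1_j,\dots,x^n_j$. This case has intermediate complexity. We use the Exponential Time Hypothesis (ETH), which implies that 3-SAT on $\nu$ variables cannot be solved in time $2^{o(\nu)}$.

**Proposition 7** *For the log encoding of $d=2^k$ values and BDDs ordered by bit position, `wCVD` can be answered in time $L^{O(\log d)}$, where $L$ is the input length. Under ETH it cannot be answered in time $L^{o(\log d)}$.*

**Proof 7** Enumerate the $k-1$ nodes at which a path moves from one pass to the next. For each choice, running the $k$ passes side by side gives an MDD of width at most $L^k$. Take the union of the valid domains of these MDDs.

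For the lower bound, pad a 3-CNF to $k^2$ variables and divide them into $k$ groups of $k$. Use variables $x_1,\dots,x_k$, followed by one variable per clause. Pass $j$ remembers $x^1_j,\dots,x^k_j$ as an assignment to group $j$. It requires bit $j$ of a clause variable to be $1$ iff this assignment satisfies a literal of the clause. The all-zero value of a clause variable costs $1$, and everything else costs $0$. A solution of cost $0$ exists iff the formula is satisfiable, and $L=2^{O(k)}$. ∎

## 5. Finding the Shortest Encodings

By Corollary 3 and Theorem 6, and assuming P ≠ NP, a code supports all additive costs in polynomial time iff it is square-free. It remains to find how short such codes can be. We start with the counting argument of Kővári, Sós, and Turán (1954).

**Lemma 8** *Let $a=|A|$, $b=k-a$ and $t\ge2$. If $C$ has no $t$-square at $A$, then $|C|\le(t-1)2^b+2^{ta}$. If it has no 2-square at $A$, then also $|C|\le2^b+2^{a+b/2}$.*

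**Proof 8** For a word $\beta$ on $\bar A$, let $\delta_\beta$ count the codewords that extend it. Any $t$ words on $A$ have at most $t-1$ common extensions, so $\sum_\beta\binom{\delta_\beta}{t}\le(t-1)\binom{2^a}{t}\le 2^{ta}$. The first bound follows from $\delta\le t-1+\binom\delta t$. For $t=2$ we have $\sum_\beta\delta_\beta(\delta_\beta-1)\le2^{2a}$. Cauchy-Schwarz then gives $|C|(|C|-2^b)\le2^{2a+b}$, which implies the second bound. ∎

The lemma concerns a single set $A$. For the linear and tree layouts, we will nearly attain the strongest of these bounds while avoiding squares at all sets of the layout simultaneously.

### 5.1 The Linear Layout

**Theorem 9** *In the linear layout, the shortest square-free code with $d$ words has length $\frac32\log d\pm O(1)$. For each fixed $s\ge2$, the shortest code with $d$ words and square number at most $s$ has length $\left(1+\frac1{s+1}\right)\log d\pm O(\log\log d)$.*

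**Proof 9** Let $s\ge1$ and $t=s+1$. Lemma 8 with $a=\lfloor k/(t+1)\rfloor$ gives

$$d\le2t\cdot2^{tk/(t+1)}, \tag{4}$$

which proves both lower bounds on $k$.

For $s=1$, write the elements of $\mathbb F=GF(2^m)$ as $m$-bit vectors over a basis, and take

$$C_m=\{(y,\ yz,\ z)\mid y,z\in\mathbb F\setminus\{0\}\}.$$

This code has $(2^m-1)^2$ words of length $3m$. Any two components of a codeword determine the third, so there is no 2-square when the prefix or the suffix contains two whole components. At any other cut, the prefix contains $y$ and the suffix contains $z$. A 2-square there has prefixes with first components $y,y'$ and suffixes with last components $z,z'$. Its four words sum to zero modulo 2, so the middle components give $(y+y')(z+z')=0$. Hence $y=y'$ or $z=z'$. Two of the four words then agree in both outer components and are equal, a contradiction. Any $d$ words of the smallest sufficient $C_m$ give the claimed length.

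For general $s$, keep each word of $\{0,1\}^k$ independently with probability $p=2^{-k/(t+1)}/k$. The cube has at most $k2^{tk}/4$ $t$-squares at suffixes. The expected number that survive is at most

$$\tfrac k4\,2^{tk}p^{t^2}=\tfrac14\,k^{2-t^2}\,p2^k\le\tfrac14\,p2^k.$$

Delete one word from each surviving square. For some outcome, at least $\frac3{4k}2^{tk/(t+1)}$ words remain. ∎

The theorem describes the entire range between $\log d$ and $\frac32\log d$. Fix $0<\delta<\frac12$ with $1/\delta$ not an integer. For large $d$, the least square number attainable with $(1+\delta)\log d$ bits is $\lfloor1/\delta\rfloor$. By Theorems 2 and 5, the best such code has extraction overhead $(1/\delta)^{\Theta(n)}$.

Every MDD can be written as a clustered BDD under $C_m$, at most $O(k)$ times larger. The next example, a variant of the row-column functions of BDD theory (Wegener, 2000), shows that the converse fails. Corollary 3 therefore covers instances that the MDD-based approach cannot handle.

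**Example 2** *Let $m\ge3$, and let $e,e'\in\mathbb F$ have the representations $10\dots0$ and $0\dots01$. Choose $y\notin\{0,1,e,1+e\}$ and $z\notin\{0,e'\}$. The codewords $p_0=(y,y,1)$ and $p_1=(y+e,y+e,1)$ differ only within the first $m+1$ bits. The codewords $q_0=(1,z,z)$ and $q_1=(1,z+e',z+e')$ differ only in later bits.*

*Arrange $n=\ell^2$ variables in a grid. A solution either uses only $p_0,p_1$ and has constant rows, or uses only $q_0,q_1$ and has constant columns. A BDD of constant width reads the first $m+1$ bits of all blocks row by row, and then the other bits column by column.*

*In any ordering of the $n$ variables, consider the shortest prefix that meets $\ell-1$ rows or $\ell-1$ columns. It contains no whole row and no whole column. The $2^{\ell-1}$ settings of the $\ell-1$ lines it meets must lead to different nodes. So every MDD has at least $2^{\sqrt n-1}$ nodes.* ◇

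### 5.2 Tree Layouts

Let $k\ge3$, and suppress the root of $T$ so that all inner nodes have degree three. Removing an edge divides the leaves into two *sides*. A code is square-free for $T$ iff it has no 2-square at any side. Define

$$r=r(T)=\max_{\text{sides }A}\ \min\{|A|,\ |\bar A|/2\}.$$

**Theorem 10** *For every tree $T$ with $k\ge3$ leaves, the largest square-free code has between $2^{k-r-6}$ and $2^{k-r+1}$ words. If $T$ may be chosen together with the code, the shortest square-free code with $d$ words has length $\frac43\log d\pm O(1)$.*

**Proof 10** The upper bound on the number of words is the second part of Lemma 8, applied to a side that attains $r$.

*Dividing the tree.* Call a side *big* if it has more than $r$ elements. By the definition of $r$, the complement of a big side has at most $2r$ elements. Since $1\le r\le k/3$, big sides exist and are not singletons. Let $X$ be an inclusion-minimal big side. It splits at its top node into two sides $X_1,X_2$, neither of which is big. There are two cases.

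1. $\bar X$ is not big. Put $Y=\emptyset$, and call $X_1,X_2,\bar X$ the *pieces*. They are the three branches at one node, so every edge has a side contained in a piece.
2. $\bar X$ is big. Let $Y\subseteq\bar X$ be a minimal big side, split in the same way into $Y_1,Y_2$. Put $W=[k]\setminus(X\cup Y)$, so that $|W|=|\bar Y|-|X|<r$. The pieces are $X_1,X_2,Y_1,Y_2,W$. The edges on the path from the edge of $X$ to the edge of $Y$, both included, separate $X$ from $Y$. Every other edge has a side contained in a piece.

In both cases there are at most five pieces, each with at most $r$ elements.

*Choosing the code.* Let $m=\lceil r\rceil+4$ and $\mathbb F=GF(2^m)$. Choose, independently and uniformly, an element $\lambda\in\mathbb F$ and $GF(2)$-linear maps $H,P,Q$ into $\mathbb F$ from the words on $[k]$, $X$ and $Y$, respectively. Put

$$\Phi(w)=H(w)+P(w_X)\,Q(w_Y)+\lambda.$$

Because of $\lambda$, the event $\Phi(w)=0$ has probability $2^{-m}$ and is independent of $(H,P,Q)$. Because of $H$, any other word is then a zero of $\Phi$ with conditional probability $2^{-m}$.

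In case 2, call the choice *bad* if some nonzero word $\Delta$ satisfies one of the following:

- $\Delta$ vanishes on $Y$, and $H(\Delta)=P(\Delta_X)=0$;
- $\Delta$ vanishes on $X$, and $H(\Delta)=Q(\Delta_Y)=0$.

For the first condition, there are at most $2^{2r}$ candidates with $\Delta_X\ne0$, each with probability $2^{-2m}$. There are at most $2^r$ others, each with probability $2^{-m}$. The second condition is symmetric. So the choice is bad with probability at most $2(2^{-8}+2^{-4})<3/16$. In case 1 no choice is bad.

If the choice is bad, let $C=\emptyset$. Otherwise let $C$ consist of those zeros of $\Phi$ from which no other zero differs only inside a single piece. Given $\Phi(w)=0$, the word $w$ is excluded with probability at most $3/16+5\cdot2^{r-m}\le1/2$. Hence some choice gives $|C|\ge2^{k-m-1}\ge2^{k-r-6}$.

*Excluding squares.* A 2-square at $A$ consists of words $w$, $w+\Delta$, $w+\Delta'$ and $w+\Delta+\Delta'$, with $\Delta\ne0$ supported on $A$ and $\Delta'\ne0$ supported on $\bar A$. By the definition of $C$, neither $A$ nor $\bar A$ lies in a piece. So we are in case 2, and we may assume $X\subseteq A$ and $Y\subseteq\bar A$. Summing $\Phi$ over the four words gives $P(\Delta_X)Q(\Delta'_Y)=0$. If $P(\Delta_X)=0$, then $H(\Delta)=\Phi(w)+\Phi(w+\Delta)=0$, and the choice was bad. The case $Q(\Delta'_Y)=0$ is symmetric. Thus $C$ is square-free.

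*The best tree.* Every binary tree has a side with $k/3\le|A|\le k/2$, so $r\ge k/4$. Equality holds when the root has four grandchildren with $k/4$ leaves each. This gives the length $\frac43\log d\pm O(1)$. ∎

### 5.3 The Free Layout

A code is a *Sidon set* if, for codewords added as integer vectors, $w+w'=z+z'$ implies $\{w,w'\}=\{z,z'\}$.

**Proposition 11** *A code is square-free in the free layout iff it is a Sidon set.*

**Proof 11** A 2-square gives $ab+a'b'=ab'+a'b$, which violates the Sidon property. Conversely, suppose that $w+w'=z+z'$ with $z\notin\{w,w'\}$. Let $A=\{j\mid z_j=w_j\}$. Comparing the sums position by position gives $z=w_Aw'_{\bar A}$ and $z'=w'_Aw_{\bar A}$. Since $z\ne w$ and $z\ne w'$, the words $w,w'$ differ both on $\bar A$ and on $A$. The four words therefore form a 2-square. ∎

Lindström (1969) showed that $\{(y,y^3)\mid y\in GF(2^m)\}$ is a Sidon set, so $2\lceil\log d\rceil$ bits support all additive costs over arbitrary encoded DNNFs. Cohen, Litsyn, and Zémor (2001) proved that a Sidon set in $\{0,1\}^k$ has at most $2^{0.5753k}$ elements for large $k$. So $1.73\log d$ bits are necessary for large $d$, unless P = NP.

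## 6. Related Work

**Encodings.** The closest work is the extraction from clustered BDDs by Andersen et al. (2010), which builds on Hadzic and Andersen (2006) and Hadzic, Hansen, and O'Sullivan (2008). Gosti, Villa, Saldanha, and Sangiovanni-Vincentelli (1997) choose encodings to minimize BDD size. Koriche, Lagniez, Marquis, and Thomas (2015) avoid encoding by compiling directly into multi-valued circuits. We know of no earlier classification of encodings by the cost queries that they support.

**Optimization Over Compiled Forms.** Le Berre, Lonca, and Marquis (2014) show that linear objectives are tractable over DNNF and that quadratic objectives are NP-hard, even over ordered BDDs. Our costs are generally nonlinear in the bits, and it is the domain constraints that make them tractable. Checking consistency in one ordering and clauses in another, as in Theorem 6, goes back to Fortune, Hopcroft, and Schmidt (1978). The advice argument is in the style of Selman and Kautz (1996). The upper bound in Proposition 7 uses the product construction for repeated orderings (Bollig, Sauerhoff, Sieling, & Wegener, 1998), and its lower bound adapts the usual reduction from satisfiability to automata intersection.

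**Combinatorial Tools.** Theorem 5 applies the method of rectangle covers and expanders (Bova, Capelli, Mengel, & Slivovsky, 2016). Avoiding a square at a single cut is the Zarankiewicz problem, for which random deletion and finite-field incidence graphs are the classical constructions. Theorems 9 and 10 adapt these ideas to all cuts of an order or a tree at once.

## 7. Conclusions and Future Work

We determined how far cost configuration extends beyond clustered BDDs when each value has one codeword. Square-free codes permit polynomial extraction and cost processing under any interleaving that respects the layout. Every other code forces exponential extraction in the worst case and makes `wCVD` NP-hard. The boundary lies at $\frac32\log d$ bits for the linear layout and at $\frac43\log d$ bits for the best tree layout.

The constant for the free layout remains open, and equals the reciprocal of the optimal rate of binary Sidon sets. We have not treated encodings that accept several codewords for one value. Our results concern the worst case, and experiments are needed to learn whether square-free codes with dynamic reordering give smaller diagrams on real configuration models.
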